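\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\bPsi}{\boldsymbol{\Psi}}
\newcommand{\bPi}{\boldsymbol{\Pi}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bV}{\boldsymbol{V}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\hb}{\widehat{\bbeta}}
\newcommand{\hth}{\widehat{\btheta}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{\bf A short proof of the oracle property in fused mean structure learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fused mean structure learning groups dependent data sources by adding a concave pairwise penalty to a continuously updated generalized method of moments objective. Its main guarantee, due to Hector (2022), is that the oracle estimator is a local minimizer with probability tending to one. We give a short, self-contained proof. Regressing the constant one on the estimating functions bounds the gradient of the objective in every sample, and this bound replaces the usual stochastic analysis of the score. The proof needs no convergence rate for the oracle estimator, and it treats heterogeneous and homogeneous partitions together. We keep the original growth conditions, tuning range and conclusion. The regularity conditions are our own formulation of those described in the original main text. The same bound also extends the result to tuning parameters that tend to zero.
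\end{abstract}

\noindent{\it Keywords: Continuous updating, Exact penalty, Generalized method of moments, Pairwise fusion.}

\section{Introduction}
\label{sec:intro}

Pooling data sources improves estimation when they share a mean model, so a method for data integration must decide which sources to pool. \citet{Hector} makes this decision by combining quadratic inference functions \citep{Qu} in a generalized method of moments (GMM) objective and penalizing the differences between source parameters. The main theorem of that paper, Theorem 2, states that the estimator computed with knowledge of the true partition is a local minimizer of the penalized objective with probability tending to one. Theorem 3 there covers the case in which all sources share one parameter. We give one short proof of both.

The standard argument for such results is that of \citet{Ma-Huang}; see \citet{Ma-Huang-2016} for vector parameters. It compares a candidate parameter with its average over each partition set, and then compares this average with the oracle estimator. Most of the work lies in the first comparison. The loss and the penalty are expanded and rearranged into sums over pairs. The score is then bounded uniformly near the true value, using a tail inequality and a convergence rate for the oracle estimator. \citet{Hector} reports adapting this argument, with further work because the GMM oracle is only defined implicitly. The same two comparisons appear in the recent analysis of a weighted graph fused lasso by \citet{Yoshida}.

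We keep the comparison with the average and simplify the rest in two ways. (i) The gradient of the continuously updated objective is an inner product with the residuals from regressing the constant one on the estimating functions. These residuals have mean square at most one, so the Cauchy--Schwarz inequality bounds the gradient at the oracle estimator directly, without relating it to the score at the true value. This step includes the derivative of the weight matrix. (ii) A local minimum may be verified on a neighbourhood that depends on the sample and is arbitrarily small. The gradient is therefore needed at a single point, and the penalty need not be differentiated.

The ingredients have precedents. The gradient formula behind (i) is known from work on the continuously updated estimator \citep{Donald-Newey, Newey-Smith}, and bounding a gradient by the square root of a loss is familiar in learning theory \citep{Srebro}. Step (ii) is an instance of the exact penalty principle \citep[Proposition 2.4.3]{Clarke}. Related deterministic arguments are given by \citet{Fan-Lv} for variable selection and by \citet[Theorem 2]{Yagishita-Gotoh} for clustering. Our contribution is to combine these ideas so that the analysis of the score becomes unnecessary. All the steps are proved below.

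One qualification concerns the assumptions. Conditions (A.1)--(A.4) of \citet{Hector} and the original proofs are in a supplement that was not available to us. The main text describes the role of each condition, and our (C.1)--(C.4) are written to follow those descriptions. We have not been able to check that they are literal consequences of (A.1)--(A.4).

Section \ref{sec:setup} defines the estimator, Section \ref{sec:asymptotics} states the results, and Section \ref{sec:discussion} discusses their scope. The entire proof of the main theorem is in Appendices \ref{app:gradient}--\ref{app:main}. The remaining appendices contain complements.

\section{Joint Analysis of Multiple Data Sources}
\label{sec:setup}

\subsection{Notation and Problem Setup}

There are $K$ studies, of sizes $n_1,\ldots,n_K$, with $N=\sum_k n_k$ independent participants in total. Each participant contributes $J$ outcome vectors, which may be dependent. A data source is a pair $u=(j,k)$, and its mean model has parameter $\bbeta_u\in\mathbb{R}^q$. We write $\bbeta=(\bbeta_u)_u\in\mathbb{R}^{JKq}$.

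The sources fall into unknown sets $\cP_1,\ldots,\cP_G$, and all sources in $\cP_g$ have true parameter $\btheta_{g0}$. For $\btheta=(\btheta_g)_g\in\mathbb{R}^{Gq}$, let $\bPi\btheta$ be the vector that assigns $\btheta_g$ to every source in $\cP_g$. The true value of $\bbeta$ is then $\bbeta_0=\bPi\btheta_0$. Put
\[
m=|\cP_{\min}|=\min_g|\cP_g|,\qquad \Delta(\btheta)=\min_{g\ne g'}\|\btheta_g-\btheta_{g'}\|_1,
\]
with $\Delta=\infty$ when $G=1$. The Euclidean norm is $\|\cdot\|$, and $\partial_l$ is the derivative in the $l$th scalar coordinate of $\bbeta$.

\subsection{Data Source Estimating Functions}

For participant $i$ in source $u$, let $\boldsymbol{y}_{i,u}$ be the outcome, $\bmu_{i,u}$ its modeled mean, $\dot{\bmu}_{i,u}$ the Jacobian of that mean and $\boldsymbol{D}_{i,u}$ the diagonal matrix of marginal variances. Given basis matrices $\boldsymbol{B}_{t,u}$, the estimating functions of \citet{Qu} are
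\[
\dot{\bmu}_{i,u}^\top\boldsymbol{D}_{i,u}^{-1/2}\boldsymbol{B}_{t,u}\boldsymbol{D}_{i,u}^{-1/2}(\boldsymbol{y}_{i,u}-\bmu_{i,u}),\qquad t=1,\ldots,s_u.
\]
Stack these over $t$ and $u$, entering zeros for the studies to which $i$ does not belong, to obtain $\bpsi_i(\bbeta)\in\mathbb{R}^d$ with $d=q\sum_u s_u$. As in \citet{Hector}, $JKq\le d<N$. Our arguments do not use the particular form of $\bpsi_i$.

\subsection{Joint Objective Function}

Define
\[
\bPsi_N=\frac1N\sum_{i=1}^N\bpsi_i,\qquad
\bV_N=\frac1N\sum_{i=1}^N\bpsi_i\bpsi_i^\top,\qquad
L=\frac12\bPsi_N^\top\bV_N^{-1}\bPsi_N,
\]
all as functions of $\bbeta$. Thus $L$ is the continuously updated GMM objective \citep{Hansen-Heaton-Yaron}. Where $\bV_N$ is singular we use its Moore--Penrose inverse; we never differentiate at such a point. The penalized objective is
\begin{equation}
Q(\bbeta)=L(\bbeta)+\sum_{\{u,v\}}p\left(\|\bbeta_u-\bbeta_v\|_1\right),
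\label{e:Q}
\end{equation}
where the sum runs over all unordered pairs of distinct sources. The leading choice of $p$ is the minimax concave penalty (MCP) of \citet{Zhang}, $p(t)=\int_0^t(\lambda-x/\delta)_+\,dx$, with tuning parameter $\lambda>0$ and fixed $\delta>1$.

\section{Asymptotic Properties}
\label{sec:asymptotics}

The oracle estimator $\hth$ minimizes $L(\bPi\btheta)$ over a parameter space $\Theta\subseteq\mathbb{R}^{Gq}$. As in \citet{Hector}, the minimum is assumed to be attained. We write $\hb=\bPi\hth$ and
\[
\phi_N=(JKq)^{-1/2}N^{1/2}.
\]
Limits are taken as $\min_k n_k\to\infty$, and $x\gg y$ means $x/y\to\infty$. Everything not called a constant may depend on $N$, including the dimensions and the true parameter.

Let $\cN\subseteq\Theta$ be a nonrandom open subset of $\mathbb{R}^{Gq}$ that contains $\btheta_0$ and has radius $r=\sup_{\btheta\in\cN}\|\btheta-\btheta_0\|_\infty=O(\phi_N)$. Since $\phi_N>1$, any bounded radius is allowed. We use the following conditions.

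\begin{itemize}
\item[(C.1)] (i) There are a nonrandom function $\ell$ and a number $\eta>0$ such that $\ell\ge\ell(\btheta_0)+\eta$ on $\Theta\setminus\cN$ and $\sup_{\btheta\in\Theta}|L(\bPi\btheta)-\ell(\btheta)|=o_p(\eta)$.

(ii) Each $\bpsi_i$ is continuously differentiable on an open set containing $\bPi\cN$. The envelopes $F_i=\sup_{\btheta\in\cN}\max_l\|\partial_l\bpsi_i(\bPi\btheta)\|$ satisfy either $N^{-1}\sum_iEF_i=O(1)$ or $N^{-1}\sum_iEF_i^2=O(N)$.

\item[(C.2)] The infimum $\nu_N$ over $\btheta\in\cN$ of the smallest eigenvalue of $\bV_N(\bPi\btheta)$ satisfies $1/\nu_N=O_p(1)$. In particular, $P(\nu_N>0)\to1$.

\item[(C.3)] The penalty satisfies $p(0)=0$ and $p(t)\ge\lambda t/2$ for all sufficiently small $t>0$. For a constant $\delta>0$, it takes a single value on $[\delta\lambda,\infty)$.

\item[(C.4)] $\Delta(\btheta_0)\ge a\lambda$ for a constant $a>\delta$.
\end{itemize}

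We begin with two deterministic lemmas. The first bounds the gradient of $L$.

\begin{lemma}
\label{lem:gradient}
Suppose the $\bpsi_i$ are continuously differentiable near $\bbeta$ and all eigenvalues of $\bV_N(\bbeta)$ are at least $\nu>0$. Then $L$ is continuously differentiable near $\bbeta$. At $\bbeta$, we have $0\le2L\le1$ and, for every $l$,
\[
|\partial_lL|^2\le\frac{2L(1-2L)}{\nu}\cdot\frac1N\sum_{i=1}^N\|\partial_l\bpsi_i\|^2 .
\]
\end{lemma}

The second reduces local optimality to two inequalities at the oracle estimator.

\begin{lemma}
\label{lem:local}
Suppose (C.3) holds, $\hth$ is interior to $\Theta$ and $L$ is continuously differentiable near $\hb$. If
\begin{equation}
\Delta(\hth)>\delta\lambda\qquad\mbox{and}\qquad\|\nabla L(\hb)\|_\infty<\lambda m/4,
\label{e:two}
\end{equation}
then $\hb$ is a local minimizer of $Q$. It is a strict local minimizer if $\hth$ is unique.
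\end{lemma}

Together they give the oracle property. Cases (a) and (b) correspond to Theorems 2 and 3 of \citet{Hector}.

\begin{theorem}
\label{thm:main}
Let (C.1)--(C.3) hold and let $\lambda\gg\phi_N$. Assume one of the following:
\begin{itemize}
\item[(a)] $G\ge2$, $JKq=O(|\cP_{\min}|)$ and (C.4) holds;
\item[(b)] $G=1$ and $q=O(JK)$.
\end{itemize}
Then, with probability tending to one, $\hb$ is a local minimizer of \eqref{e:Q}.
\end{theorem}

Choosing the local minimizer $\hb_\lambda$ to be $\hb$ on this event gives the original form of the conclusion, $P(\hb_\lambda=\hb)\to1$. The original statements also require $Gq=o(N)$ in case (a) and $JK=o(N)$ in case (b). We do not need these as separate hypotheses.

Condition (C.1)(i) is the usual identification condition for an extremum estimator \citep[Theorem 5.7]{vdV}, imposed for just one neighbourhood, which need not shrink. We use it only to show that $P(\hth\in\cN)\to1$. For a box of radius a suitable multiple of $\phi_N$, this is less than Theorem 1 of \citet{Hector} obtains from (A.1). Appendix \ref{app:moments} derives the same fact from moment conditions, without assuming uniform convergence.

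The first option in (C.1)(ii) is the integrable derivative envelope of classical GMM theory \citep{Newey-McFadden}, and the second lets the envelope grow with the dimension. Condition (C.2) asks only for a lower eigenvalue bound. Multiplying every $\bpsi_i$ by the same nonrandom invertible matrix leaves $L$ unchanged, so it suffices that (C.1)(ii) and (C.2) both hold after one such rescaling. When $K$ grows, it is natural to multiply the block of study $k$ by $(N/n_k)^{1/2}$.

Condition (C.3) holds for the MCP and for every penalty in the class of \citet{Ma-Huang}, since those have $p'(0+)=\lambda$. Condition (C.4) is used only to obtain $P\{\Delta(\hth)>\delta\lambda\}\to1$, which could be assumed in its place. Some margin over $\delta\lambda$ is needed: Appendix \ref{app:necessity} shows that $\Delta(\btheta_0)>\delta\lambda$ alone does not suffice.

The range $\lambda\gg\phi_N$ is the one stated by \citet{Hector}. It forces $\lambda\to\infty$, so under (C.4) the true parameters of different sets must move apart. To allow fixed parameters, we use the factor $2L$ in Lemma \ref{lem:gradient}, which is small at the oracle estimator because $L(\hb)\le L(\bbeta_0)$. This extension requires one more condition.

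\begin{itemize}
\item[(C.5)] $E\bpsi_i(\bbeta_0)=\boldsymbol{0}$, $N^{-1}\sum_iE\|\bpsi_i(\bbeta_0)\|^2=O(d)$ and $N^{-1}\sum_iEF_i^2=O(JKq)$. For a constant $c>0$, with probability tending to one,
\[
\left\|\bV_N^{-1/2}(\bPi\btheta)\{\bPsi_N(\bPi\btheta)-\bPsi_N(\bbeta_0)\}\right\|\ge c\|\btheta-\btheta_0\|\quad\mbox{for all }\btheta\in\cN .
\]
\end{itemize}

\begin{theorem}
\label{thm:small}
If (C.5) also holds, then Theorem \ref{thm:main} remains true with $\lambda\gg(d/N)^{1/2}$ in place of $\lambda\gg\phi_N$.
\end{theorem}

The display in (C.5) plays the role of the usual rank condition on the sensitivity matrix. When the $s_u$ are bounded, the new range is $\lambda\gg1/\phi_N$. In fixed dimension it is $\lambda\gg N^{-1/2}$.

\section{Discussion}
\label{sec:discussion}

The oracle property rests on the two inequalities in \eqref{e:two}. The first makes the penalty between partition sets locally constant. The second makes the penalty within sets outweigh any decrease in the loss. For the MCP, and under the growth conditions of Theorem \ref{thm:main}, Appendix \ref{app:necessity} shows that both are close to necessary.

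Lemma \ref{lem:local} applies to any smooth loss. Lemma \ref{lem:gradient} relies on continuous updating, since its residual identity requires $\bV_N$ to be the second moment matrix of the same vectors whose mean is $\bPsi_N$. Neither lemma restricts the dependence between the outcomes of a participant. Like the original theorems, our results concern the existence of a local minimizer. They do not show that a particular algorithm finds it, and they do not cover a data-driven choice of $\lambda$.

\appendix

\section{Appendices}

\subsection{Proof of Lemma \ref{lem:gradient}}
\label{app:gradient}

The matrix $\bV_N$ is invertible near $\bbeta$, so $L$ is continuously differentiable there. Regressing the constant one on the $\bpsi_i$ gives coefficients $\bw=\bV_N^{-1}\bPsi_N$ and residuals $e_i=1-\bw^\top\bpsi_i$. Since $\bw^\top\bV_N\bw=\bw^\top\bPsi_N=2L$,
\[
\nu\|\bw\|^2\le2L\qquad\mbox{and}\qquad\frac1N\sum_ie_i^2=1-2L .
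\]
In particular, $0\le2L\le1$. Differentiating $L$ gives
\[
\partial_lL=\bw^\top\partial_l\bPsi_N-\frac12\bw^\top(\partial_l\bV_N)\bw=\frac1N\sum_ie_i\,\bw^\top\partial_l\bpsi_i .
\]
By the Cauchy--Schwarz inequality, $|\partial_lL|^2\le(1-2L)\|\bw\|^2N^{-1}\sum_i\|\partial_l\bpsi_i\|^2$, and the bound follows. \qed

\subsection{Proof of Lemma \ref{lem:local}}
\label{app:local}

Let $\bar{\bbeta}$ be obtained from $\bbeta$ by averaging within each partition set. The triangle inequality gives
\begin{equation}
\|\bbeta-\bar{\bbeta}\|_1\le\sum_g\frac1{|\cP_g|}\sum_{u\in\cP_g}\sum_{v\in\cP_g}\|\bbeta_u-\bbeta_v\|_1
\le\frac2m\sum_g\sum_{\{u,v\}\subseteq\cP_g}\|\bbeta_u-\bbeta_v\|_1 .
\label{e:average}
\end{equation}
By \eqref{e:two}, (C.3) and continuity, the following hold throughout a small enough cube centered at $\hb$. Each penalty term between sets is constant, each term within a set is at least $\lambda\|\bbeta_u-\bbeta_v\|_1/2$, and $\|\nabla L\|_\infty<\lambda m/4$. Shrink the cube so that its points of the form $\bPi\btheta$ have $\btheta\in\Theta$. If $\bbeta$ lies in the cube, so does $\bar{\bbeta}$, and
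\[
Q(\bbeta)-Q(\hb)\ \ge\ L(\bbeta)+\frac{\lambda m}4\|\bbeta-\bar{\bbeta}\|_1-L(\hb)\ \ge\ L(\bar{\bbeta})-L(\hb)\ \ge\ 0 .
\]
The three inequalities follow from \eqref{e:average}, the mean value theorem and the definition of $\hth$, respectively. The second is strict unless $\bbeta=\bar{\bbeta}$. If $\hth$ is unique, the third is strict unless $\bar{\bbeta}=\hb$. \qed

\subsection{Proof of Theorem \ref{thm:main}}
\label{app:main}

With probability tending to one, $\nu_N>0$ and the supremum in (C.1)(i) is less than $\eta/2$. We work on this event. Every $\btheta\in\Theta\setminus\cN$ then has $L(\bPi\btheta)>\ell(\btheta_0)+\eta/2>L(\bbeta_0)$, so $\hth\in\cN$. Hence $\hth$ is interior to $\Theta$ and Lemma \ref{lem:gradient} applies at $\hb$. By Lemma \ref{lem:local}, it remains to check \eqref{e:two}.

The first inequality is trivial in case (b). In case (a), $m\le JK$ and $JKq=O(m)$ force $q=O(1)$. Thus $qr=o(\lambda)$, and $\Delta(\hth)\ge a\lambda-2qr>\delta\lambda$ for large $N$.

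For the second, either option in (C.1)(ii) gives $\sum_iF_i^2=O_p(N^2)$ by Markov's inequality; for the first option, use $\sum_iF_i^2\le(\sum_iF_i)^2$. Lemma \ref{lem:gradient} and (C.2) now yield
\[
\|\nabla L(\hb)\|_\infty^2\le\frac1{4\nu_NN}\sum_iF_i^2=O_p(N).
\]
In both cases $JKq=O(m^2)$, so $(\lambda m)^2/N=(\lambda/\phi_N)^2\,m^2/(JKq)\to\infty$. The second inequality in \eqref{e:two} therefore holds with probability tending to one. \qed

\subsection{Proof of Theorem \ref{thm:small}}

As above, we may work on the event that $\nu_N>0$ and $\hth\in\cN$. Independence and (C.5) give $E\|\bPsi_N(\bbeta_0)\|^2=O(d/N)$, so
\[
2L(\hb)\le2L(\bbeta_0)\le\|\bPsi_N(\bbeta_0)\|^2/\nu_N=O_p(d/N)=o_p(\lambda^2).
\]
By Lemma \ref{lem:gradient}, $\|\nabla L(\hb)\|_\infty^2=o_p(\lambda^2JKq)=o_p(\lambda^2m^2)$. By (C.5) and the triangle inequality, with probability tending to one,
\[
c\|\hth-\btheta_0\|\le\{2L(\hb)\}^{1/2}+\nu_N^{-1/2}\|\bPsi_N(\bbeta_0)\|=o_p(\lambda).
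\]
In case (a), $q$ is bounded, so $\Delta(\hth)\ge a\lambda-o_p(\lambda)$. In case (b), $\Delta=\infty$. Thus \eqref{e:two} holds with probability tending to one, and Lemma \ref{lem:local} applies. \qed

\subsection{Identification from moment conditions}
\label{app:moments}

The hypotheses below can replace (C.1)(i) in both theorems. The bound on $Gq$ is automatic in case (a), because $Gm\le JK$ and $JKq=O(m)$.

\begin{proposition}
Suppose (C.2) holds, $E\bpsi_i(\bbeta_0)=\boldsymbol{0}$, and both $Gq$ and the diameter of $\Theta$ are bounded. Let $H_i$ be a Lipschitz constant of $\btheta\mapsto\bpsi_i(\bPi\btheta)$ on $\Theta$, and put $\boldsymbol{f}(\btheta)=E\bPsi_N(\bPi\btheta)$. Assume that, for some positive $\sigma=o(N^{1/2})$ and a constant $c>0$,
\[
\frac1N\sum_iE\sup_{\btheta\in\Theta}\|\bpsi_i(\bPi\btheta)\|^2\le\sigma^2,\qquad
\frac1N\sum_iEH_i\le\sigma,\qquad
\inf_{\btheta\in\Theta\setminus\cN}\|\boldsymbol{f}(\btheta)\|\ge c\sigma .
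\]
Then $P(\hth\in\cN)\to1$.
\end{proposition}

\begin{proof}
For each $\epsilon>0$, the set $\Theta$ has an $\epsilon$-net of at most $M_\epsilon$ points, with $M_\epsilon$ independent of $N$. At each net point, independence gives $E\|\bPsi_N(\bPi\btheta)-\boldsymbol{f}(\btheta)\|\le\sigma N^{-1/2}$. Hence
\[
E\sup_{\btheta\in\Theta}\|\bPsi_N(\bPi\btheta)-\boldsymbol{f}(\btheta)\|\le M_\epsilon\sigma N^{-1/2}+2\epsilon\sigma,
\]
so the supremum is $o_p(\sigma)$. Next, $2L(\hb)\le2L(\bbeta_0)\le\|\bPsi_N(\bbeta_0)\|^2/\nu_N=O_p(\sigma^2/N)=o_p(1)$. Since $\bPsi_N$ lies in the range of $\bV_N$,
\[
\|\bPsi_N(\hb)\|^2\le2L(\hb)\operatorname{tr}\bV_N(\hb)=o_p(\sigma^2).
\]
Thus $\|\boldsymbol{f}(\hth)\|=o_p(\sigma)$, and the last hypothesis gives the result.
\end{proof}

\subsection{Necessity of the conditions}
\label{app:necessity}

Lemma \ref{lem:local} has the following partial converse. Since $JK=O(m)$ in both cases of Theorem \ref{thm:main}, the gradient bound below differs from that in \eqref{e:two} by at most a constant factor.

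\begin{proposition}
\label{prop:converse}
Let $p$ be the MCP, let $\hth$ be interior to $\Theta$ and let $L$ be differentiable at $\hb$. If $\hb$ is a local minimizer of $Q$, then $\|\nabla L(\hb)\|_\infty\le\lambda(JK-1)$, and none of the distances $D_{gg'}=\|\hth_g-\hth_{g'}\|_1$ lies in $(0,\delta\lambda)$.
\end{proposition}

\begin{proof}
Each coordinate of $\bbeta$ enters $JK-1$ penalty terms, and each term is $\lambda$-Lipschitz in that coordinate. Moving the coordinate in both directions gives the first claim. For the second, the derivatives of $Q(t\hb)$ and $L(t\hb)$ both vanish at $t=1$. Their difference is $\sum_{g<g'}|\cP_g||\cP_{g'}|D_{gg'}(\lambda-D_{gg'}/\delta)_+$, so every term in this sum is zero.
\end{proof}

To see that (C.4) needs a margin, take the MCP, $K=G=2$, $J=q=1$, $n_1=n_2$ and $\Theta=\mathbb{R}^2$. In study $k$, let the outcomes $Y_i$ be normal with mean $\theta_{k0}$ and variance one, with estimating function $Y_i-\beta_k$. If $\bar Y_k$ and $S_k^2$ are the empirical mean and variance, then
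\[
L(\bbeta)=\frac14\sum_{k=1}^2\frac{(\bar Y_k-\beta_k)^2}{S_k^2+(\bar Y_k-\beta_k)^2}.
\]
Conditions (C.1)--(C.3) hold with $\cN$ the open unit ball about $\btheta_0$ and with $\ell$ obtained by replacing $(\bar Y_k,S_k^2)$ by $(\theta_{k0},1)$. Let $\lambda\gg\phi_N$ and $\theta_{20}-\theta_{10}=\delta\lambda+1/N$, so that $\Delta(\btheta_0)>\delta\lambda$. Since $\hth=(\bar Y_1,\bar Y_2)$, we have $P\{0<\Delta(\hth)<\delta\lambda\}\to1/2$. On this event, Proposition \ref{prop:converse} shows that $\hb$ is not a local minimizer.

\end{document}
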